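\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bS}{\mathbf S}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\Mat}{\mathbf{Mat}}
\newcommand{\eps}{\varepsilon}
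\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\title{Parallel Basis Update and Galerkin Integrators of Arbitrary Order\\ for Tree Tensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel basis update \& Galerkin (BUG) integrators for tree tensor networks have error bounds that are robust to small singular values. The known bounds are of order at most two. They also contain the product $n\vartheta$ of the number of steps and the truncation tolerance, which is unbounded when the step size $h$ tends to zero at a fixed tolerance. For every $p\ge1$ we construct a rank-adaptive integrator that solves one differential equation per node and step, all in parallel, in subspaces spanned by the bases of the last $p$ approximations. Suppose that the vector field is Lipschitz continuous, has smooth solutions, and has a normal component of size at most $\eps$ near the computed approximations. For $h$ below a threshold that depends only on $p$, the Lipschitz constant and the number $N$ of nodes, we prove the error bound $O(\delta+Nh^p+\sqrt N\eps+R_0\vartheta)$ on bounded time intervals. Here $\delta$ is the initial error and $R_0$ is the sum of the initial ranks. The implied constant is independent of singular values, ranks, the tree and the number of steps. The argument that removes the factor $n$ also applies to existing rank-adaptive matrix integrators.
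\end{abstract}

\section{Introduction}

Tree tensor networks (TTNs) store a tensor of high order through small factors attached to the nodes of a tree. Dynamical low-rank approximation \cite{KL07} evolves such factors in order to approximate the solution of a tensor differential equation
\begin{equation}\label{ode}
\dot A(t)=F(A(t)),\qquad A(t)\in\C^{n_1\times\dots\times n_d},\quad 0\le t\le T.
\end{equation}
The equations for the factors involve inverses of singular values that are often tiny. One therefore needs integrators whose error bounds do not depend on these values. The projector-splitting integrator \cite{LO14,KLW16} and the rank-adaptive basis update \& Galerkin (BUG) integrator \cite{CKL22} are robust in this sense, and so are their extensions to TTNs \cite{CLW21,CLS23}.

Ceruti, Kusch, Lubich and Sulz \cite{CKLS24}, building on the matrix method of \cite{CKL24}, gave a TTN integrator in which the differential equations at all nodes are solved simultaneously. Their error bound after $n$ steps of size $h$ is
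\begin{equation}\label{old}
\|Y_n-A(t_n)\|\le c_1h+c_2\eps+c_3\delta+c_4\,n\vartheta,
\end{equation}
where $\eps$ bounds the component of $F$ normal to the TTN manifold, $\delta$ is the initial error and $\vartheta$ is the truncation tolerance. Parallel integrators of order two have since been found for matrices by Kusch \cite{K25} and for TTNs by Kusch and Sulz \cite{KS26}. For matrices, Hauck, Kusch and Schotth\"ofer \cite{HKS26} reach every order. These methods enlarge the bases by additional evaluations of $F$ before the parallel phase. Their bounds retain the term $n\vartheta$, and so give no information as $h\to0$ with $\vartheta$ fixed.

The present paper improves both the first and the last term of \eqref{old}. For every $p\ge 1$ it gives a rank-adaptive TTN integrator that
\begin{itemize}
\item solves one differential equation per node and step, all in parallel and forward in time, and evaluates $F$ nowhere else;
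\item has order $p$ robustly, with node equations of rank at most $pr$ for approximations of rank at most $r$;
\item has an error bound in which \emph{the tolerance is not multiplied by the number of steps}.
\end{itemize}
The assumptions are those behind \eqref{old}, together with the smoothness needed for order $p$ and a step size restriction $Lh\le\kappa/N$. Here $L$ is the Lipschitz constant of $F$, $N$ is the number of nodes, and $\kappa$ depends only on $p$. Theorem~\ref{thm:main} then gives
\begin{equation}\label{new}
\|Y_n-A(t_n)\|\le e^{Lt_n}\bigl(\delta+cNh^p+c\sqrt N\,\eps+2R_0\vartheta\bigr),
\end{equation}
where $R_0$ is the sum of the initial ranks and $c$ is independent of singular values, ranks and the tree. As in \cite{CKLS24,KS26}, the constants depend on $L$, so this is not a bound for stiff problems, and the linear algebra still passes through the levels of the tree one after the other.

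The order comes from reusing the bases of the last $p$ approximations. Running the parallel scheme in enlarged bases is the idea of \cite{K25,HKS26,KS26}; what changes here is the origin of these bases. Bases from earlier Runge--Kutta stages are reused in \cite{NQE25}, and explicit multistep formulas are combined with truncation in \cite{RDV22}. In our method the past enters only through subspaces.

The factor $n$ is removed by counting changes of rank. It is known for matrices that truncating back to the previous rank costs no more than the local error plus $O(h\eps)$; see \cite{KV19,NR25} and \cite[Remark 2]{HKS26}. High-order matrix integrators of prescribed rank, with no tolerance at all, are analyzed in \cite{ZH26,Z26}. We show that a rank can only grow when $\vartheta$ is below this cost, and that $\vartheta$ is only paid in addition when a rank falls. A different line of work controls the ranks of thresholding and step-truncation methods \cite{BJSV26,DSZ26}.

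Section~\ref{sec:matrix} describes the method for matrices. Section~\ref{sec:ttn} formulates it on arbitrary trees, which includes Tucker tensors and matrix product states, and proves the error bound. Section~\ref{sec:examples} contains analytical examples. No numerical experiments are reported.

\section{A parallel BUG matrix integrator with memory}\label{sec:matrix}

Consider $\dot{\mathbf A}=\bF(\mathbf A)$ for matrices, and let the approximations $\bY_i=\bU_i\bS_i\bV_i^*$ be known for $i=k-p+1,\dots,k$. The step from $t_k$ to $t_{k+1}$ has four parts.
\begin{enumerate}
\item \textbf{Merge:} Compute orthonormal bases $\bU$ and $\bV$ of the ranges of $(\bU_k,\dots,\bU_{k-p+1})$ and $(\bV_k,\dots,\bV_{k-p+1})$.
\item \textbf{K-, L- and S-step} (\emph{in parallel}): Solve on $[t_k,t_{k+1}]$
\begin{align*}
\dot\bK&=\bF(\bK\bV^*)\bV, & \bK(t_k)&=\bY_k\bV,\\
\dot\bL&=\bF(\bU\bL^*)^*\bU, & \bL(t_k)&=\bY_k^*\bU,\\
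\dot\bS&=\bU^*\bF(\bU\bS\bV^*)\bV, & \bS(t_k)&=\bU^*\bY_k\bV.
\end{align*}
\item \textbf{Augment:} With the values at $t_{k+1}$, form in factorized form
\[
\wh\bY_{k+1}=\bU\bS\bV^*+(\bI-\bU\bU^*)\bK\bV^*+\bU\bL^*(\bI-\bV\bV^*).
\]
\item \textbf{Truncate:} Obtain $\bY_{k+1}$ by a truncated singular value decomposition with tolerance $\vartheta$.
\end{enumerate}
For $p=1$ this is the integrator of \cite{CKL24}. Two observations suggest order $p$ in general. The polynomial that extrapolates the past approximations has the form $\bU\mathbf C(t)\bV^*$, so each of the three equations sees the solution to order $p$. Moreover, the space of matrices $\mathbf X\bV^*+\bU\mathbf Z^*$ contains the tangent spaces at all $p$ past approximations. Up to normal components it thus contains the polynomial that extrapolates their velocities. Both observations carry over to trees, where we turn them into a proof.

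\section{Parallel tree tensor network integrator}\label{sec:ttn}

\subsection{Tree tensor networks}

As in \cite{CLW21}, a tree is either a leaf or a tuple $\tau=(\tau_1,\dots,\tau_m)$ of $m\ge2$ trees with disjoint sets of leaves. We write $\sigma\le\tau$ if $\sigma$ is a subtree of $\tau$, and $\sigma<\tau$ if in addition $\sigma\ne\tau$. Fix a tree $\bar\tau$ with leaves $1,\dots,d$. Its subtrees are its nodes, and $N$ is their number.

Let $\cH=\C^{n_1}\otimes\dots\otimes\C^{n_d}$ carry the Euclidean norm. Let $\cH_\tau$ be the product of the factors that belong to leaves of $\tau$, and $\cH^\tau$ the product of the others. We reorder factors without comment, so that $\cH=\cH_\tau\otimes\cH^\tau$. For $\tau<\bar\tau$ this turns $Y\in\cH$ into a matrix $\Mat_\tau(Y)$. We denote its rank by $r_\tau(Y)$, its range by $\cU_\tau(Y)\subset\cH_\tau$ and the range of its transpose by $\cV_\tau(Y)\subset\cH^\tau$. The family $(r_\tau(Y))_{\tau<\bar\tau}$ is the tree rank of $Y$. The TTN representation of $Y$ consists of an $n_l\times r_l$ basis matrix at each leaf and an $r_\tau\times r_{\tau_1}\times\dots\times r_{\tau_m}$ connecting tensor at each inner node, with $r_{\bar\tau}=1$.

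\begin{definition}[Frames and node spaces]
A \emph{frame} is a family of subspaces $\cU_\tau\subset\cH_\tau$ and $\cV_\tau\subset\cH^\tau$ for $\tau<\bar\tau$, completed by $\cV_{\bar\tau}=\C$, such that at every inner node $\tau=(\tau_1,\dots,\tau_m)$
\begin{equation}\label{nested}
\cU_\tau\subset\bigotimes_{i}\cU_{\tau_i}\quad(\text{if }\tau<\bar\tau),\qquad
\cV_{\tau_i}\subset\cV_\tau\otimes\bigotimes_{j\ne i}\cU_{\tau_j}\quad(i=1,\dots,m).
\end{equation}
Its \emph{node spaces} are $E_\tau=\cV_\tau\otimes\bigotimes_i\cU_{\tau_i}$ at inner nodes and $E_l=\cV_l\otimes\C^{n_l}$ at leaves. We write $P_\tau$ for the orthogonal projection onto $E_\tau$. For $\tau<\bar\tau$, let $Q_\tau$ be the orthogonal projection onto the orthogonal complement of $\cU_\tau\otimes\cV_\tau$ in $E_\tau$, and let $Q_{\bar\tau}=P_{\bar\tau}$.
\end{definition}

Sums and inclusions of frames are understood subspace by subspace. A sum of frames is a frame, and a larger frame has larger node spaces.

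We use two standard facts \cite{H12,UV13,FHN23}. First, the subspaces $\cU_\tau(Y),\cV_\tau(Y)$ form a frame $\cF(Y)$, and each of its node spaces $E_\tau(Y)$ contains $Y$. The space $E_\tau(Y)$ is obtained by varying only the factor of $Y$ at the node $\tau$. Second, the tensors of a fixed tree rank form a manifold whose tangent space at $Y$ is $\sum_\tau E_\tau(Y)$. We write $P(Y)$ for the orthogonal projection onto this space.

The orthogonal splitting of the tangent space, familiar from \cite{LOV15} for tensor trains, holds for every frame.

\begin{lemma}\label{lem:frame}
Every frame has the following properties.
\begin{enumerate}
\item[(i)] Let $\tau<\bar\tau$. Then $E_\sigma\subset\cH_\tau\otimes\cV_\tau$ if $\sigma\le\tau$, and $E_\sigma\subset\cU_\tau\otimes\cH^\tau$ otherwise.
\item[(ii)] The ranges of the $Q_\tau$ are mutually orthogonal, and $P=\sum_{\tau\le\bar\tau}Q_\tau$ is the orthogonal projection onto $\sum_{\tau}E_\tau$.
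\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{nested}, the spaces $\cH_\rho\otimes\cV_\rho$ increase as $\rho$ moves towards the root, and the spaces $\cU_\rho\otimes\cH^\rho$ increase as $\rho$ moves towards a leaf. Since $E_\sigma\subset\cH_\sigma\otimes\cV_\sigma$, the case $\sigma\le\tau$ follows. If $\tau<\sigma$, then $E_\sigma\subset\cU_\rho\otimes\cH^\rho\subset\cU_\tau\otimes\cH^\tau$ for the child $\rho$ of $\sigma$ with $\tau\le\rho$. In the remaining case, $\sigma\le\rho_i$ and $\tau\le\rho_j$ for two different children of a common ancestor, and
\[
E_\sigma\subset\cH_{\rho_i}\otimes\cV_{\rho_i}\subset\cU_{\rho_j}\otimes\cH^{\rho_j}\subset\cU_\tau\otimes\cH^\tau .
\]

(ii) Two different nodes can be labelled such that $\sigma\not\le\tau$, and then $\tau<\bar\tau$. The range of $Q_\tau$ lies in $\cU_\tau^\perp\otimes\cV_\tau$, which is orthogonal to $E_\sigma$ by (i). Furthermore, $E_\tau$ is the sum of the range of $Q_\tau$ and of $\cU_\tau\otimes\cV_\tau$, and the latter space lies in the node space of the parent of $\tau$. Induction from the root shows that the range of $P$ contains every $E_\tau$.
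\end{proof}

\subsection{Parallel BUG integrator with memory}

The first steps lack a full history, and we compensate by making them short. For $0<h\le T$ let $t_0=0$ and $t_{k+1}=t_k+h_k$, where
\begin{equation}\label{mesh}
h_k=\min\{1,2^{k-J}\}\,h,\qquad J=p-1+\Bigl\lceil\frac{p-1}2\log_2\frac Th\Bigr\rceil .
\end{equation}
All steps after the first $J$ have size $h$, and $J=0$ for $p=1$. Since $Jh\le 2pT$, we have
\begin{equation}\label{meshprop}
h_{k-1}\le h_k\le2h_{k-1},\qquad h_k^2\le T^{1-p}h^{p+1}\ \ (k<p),\qquad nh\le(2p+1)T\ \ (t_n\le T).
\end{equation}
Put $q_k=\min\{p,k+1\}$.

\begin{algorithm}[Step from $t_k$ to $t_{k+1}$]\label{alg}\
\begin{enumerate}
\item \textbf{Merge:} Let $\cF_k$ be the sum of the frames $\cF(Y_{k-j})$, $0\le j<q_k$, or any frame that contains this sum. Let $P_\tau,Q_\tau$ be its projections.
\item \textbf{Node steps} (\emph{in parallel}): For every $\tau\le\bar\tau$, solve on $[t_k,t_{k+1}]$
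\begin{equation}\label{node}
\dot Z_\tau(t)=P_\tau F(Z_\tau(t)),\qquad Z_\tau(t_k)=Y_k\in E_\tau .
\end{equation}
\item \textbf{Augment:} Set $\wh Y_{k+1}=\sum_{\tau\le\bar\tau}Q_\tau Z_\tau(t_{k+1})$.
\item \textbf{Truncate:} Set $Y_{k+1}=\Theta(\wh Y_{k+1})$, with $\Theta$ from Section~\ref{sec:trunc}.
\end{enumerate}
\end{algorithm}

No full tensor is formed. By \eqref{nested}, orthonormal basis matrices of a frame are stored through small coefficient matrices:
\begin{equation}\label{bases}
\bU_\tau=\Bigl(\bigotimes_i\bU_{\tau_i}\Bigr)\bB_\tau,\qquad
\bV_{\tau_i}=\Bigl(\bV_\tau\otimes\bigotimes_{j\ne i}\bU_{\tau_j}\Bigr)\bB'_{\tau_i}.
\end{equation}
To merge frames, one expresses their basis vectors in the product bases already computed, concatenates the coefficients and applies a QR decomposition. This is done from the leaves to the root for the $\bU_\tau$, and then from the root to the leaves for the $\bV_\tau$. If a concatenated matrix is rank-deficient, the surplus columns of its QR factor only enlarge the frame. No singular value is inverted.

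At an inner node, \eqref{node} is the Galerkin equation for the coefficient tensor $C_\tau(t)$ of $Z_\tau(t)$ in the bases $\bV_\tau,\bU_{\tau_1},\dots,\bU_{\tau_m}$. At a leaf it is the K-step for $\bK_l(t)$, where $\Mat_l(Z_l)=\bK_l\bV_l^\top$. If the merged approximations have ranks at most $r$ and $\cF_k$ is the sum of their frames, these equations have at most $(pr)^{m+1}$ and $n_l\,pr$ unknowns, respectively.

\subsection{Augmentation step}

All node solutions are now evaluated at $t_{k+1}$. By Lemma~\ref{lem:frame}(i), the partial sum $\sum_{\sigma\le\tau}Q_\sigma Z_\sigma$ has the matricization $\wt\bU_\tau\bV_\tau^\top$ for some matrix $\wt\bU_\tau$. At a leaf, $\wt\bU_l=(\bI-\bU_l\bU_l^*)\bK_l$. At an inner node, \eqref{bases} gives
\[
\wt\bU_\tau=\Bigl(\bigotimes_i\bU_{\tau_i}\Bigr)\bD_\tau+\sum_{i=1}^m\bigl(\bU_{\tau_1}\otimes\dots\otimes\wt\bU_{\tau_i}\otimes\dots\otimes\bU_{\tau_m}\bigr)\bB''_{\tau_i}.
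\]
Here $\bB''_{\tau_i}$ is a reshaping of $\bB'_{\tau_i}$, and $\bD_\tau=(\bI-\bB_\tau\bB_\tau^*)\mathbf C_\tau$, where $\mathbf C_\tau$ is $C_\tau$ with the index of $\bV_\tau$ as column index. At the root, $\bD_{\bar\tau}=\mathbf C_{\bar\tau}$, and $\wt\bU_{\bar\tau}$ is $\wh Y_{k+1}$ written as a vector.

Hence $\wh Y_{k+1}$ is a TTN with the bases $(\bU_\tau,\wt\bU_\tau)$, whose connecting tensors consist of the blocks $\bB_\tau,\bD_\tau,\bB''_{\tau_i}$ and zeros. This is the usual representation of a tangent vector by doubled ranks. The ranks are at most $\dim\cU_\tau+\dim\cV_\tau$, that is, at most $2pr$ in the situation above.

\subsection{Rank truncation}\label{sec:trunc}

We use the hierarchical singular value decomposition of Grasedyck \cite{G10}, which works on the factors. Its parameters are a tolerance $\vartheta\ge0$ and an optional rank cap $r_{\max}\le\infty$ with $r_{\max}\ge\max_\tau r_\tau(Y_0)$.

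Given $\wh Y$ and $\tau<\bar\tau$, let $\tail_\tau(s)$ be the Euclidean norm of the singular values of $\Mat_\tau(\wh Y)$ after the $s$ largest ones. Set
\[
s_\tau=\min\bigl\{r_{\max},\ \min\{s\ge0:\tail_\tau(s)\le\vartheta\}\bigr\}.
\]
Let $\pi_\tau$ act on $\cH_\tau$ as the orthogonal projection onto the span of the first $s_\tau$ left singular vectors. Then $\Theta(\wh Y)$ results from applying all $\pi_\tau$ to $\wh Y$, parents before children. It satisfies
\begin{equation}\label{hsvd}
r_\tau(\Theta(\wh Y))\le s_\tau,\qquad \|\wh Y-\Theta(\wh Y)\|^2\le\sum_{\tau<\bar\tau}\tail_\tau(s_\tau)^2 .
\end{equation}
Indeed, each projection applied after $\pi_\tau$ acts within $\cH_\tau$ or within $\cH^\tau$, and so cannot raise $r_\tau$. The second bound follows by iterating $\|\wh Y-\pi_\tau X\|^2\le\|\wh Y-\pi_\tau\wh Y\|^2+\|\wh Y-X\|^2$. For matrices, $\Theta$ is the truncated singular value decomposition when the same decomposition is used at both leaves.

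\subsection{Comparison to earlier parallel integrators}

For $p=1$ the node equations are those of \cite{CKLS24}. The augmentation differs, since it uses the node solutions in place of further evaluations of $F$. For $p=2$ the node equations have rank at most $2r$, as in \cite{KS26}, but no preparatory evaluation of $F$ is needed. For matrices, the Runge--Kutta construction in \cite[Section 3.2]{HKS26} uses $sr$ basis vectors and $s-1$ sequential preparatory stages, where $s\ge p$ is the stage number of an explicit method of order $p$. Algorithm~\ref{alg} uses at most $pr$ basis vectors. In return it stores $p$ approximations and needs the $J=O(p+p\log(T/h))$ short initial steps.

\subsection{Robust error bound}

Let $A_k(t)$ be the solution of \eqref{ode} with $A_k(t_k)=Y_k$, and let $\cM_k$ be the manifold of tensors with the tree rank of $Y_k$. To estimate the error at $t_n\le T$ we make the following assumptions, for all $k<n$.
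\begin{enumerate}
\item $F$ is Lipschitz continuous with constant $L>0$. We let $\lambda\in[0,L]$ be a one-sided Lipschitz constant, so that $\operatorname{Re}\langle F(Y)-F(Z),Y-Z\rangle\le\lambda\|Y-Z\|^2$.
\item The derivatives of $A_k$ of orders $1,\dots,p+1$ are bounded by $M>0$ on $[t_{k-q_k+1},t_{k+1}]$. The last one may be a weak derivative.
\item $\|Y_0-A(0)\|\le\delta$.
\item $\|F(Y)-P(Y)F(Y)\|\le\eps_k$ for all $Y\in\cM_k$ with $\|Y-Y_k\|\le3Mh$.
\end{enumerate}
Assumption 2 holds if $F$ and its derivatives up to order $p$ are bounded. For $p=1$ it suffices that $F$ is bounded and Lipschitz continuous, as assumed in \cite{CKLS24}.

Let $P^k=\sum_\tau Q_\tau$ be the projection of the frame $\cF_k$, and put
\[
\eta_k=\max_{0\le j<q_k}\|(I-P^k)F(Y_{k-j})\|,\qquad R_k=\sum_{\tau<\bar\tau}r_\tau(Y_k),\qquad
\Lambda=p\cdot p!\cdot2^{(p-1)^2},\qquad\kappa=\frac1{24p\Lambda}.
\]
The range of $P^k$ contains the tangent space at each $Y_{k-j}$. Under assumption 4 we therefore have
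\begin{equation}\label{etaeps}
\eta_k\le\max_{0\le j<q_k}\eps_{k-j}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $Y_n$ be computed by Algorithm~\ref{alg} with the step sizes \eqref{mesh} and with exact solution of \eqref{node}. The following bounds hold for $t_n\le T$, with a constant $c$ that depends only on $p$, $L$, $M$ and $T$.
\begin{enumerate}
\item[(a)] Under assumptions 1 to 4 and for $Lh\le\kappa/N$, with $\eps=\max_{k<n}\eps_k$,
\[
\|Y_n-A(t_n)\|\le e^{\lambda t_n}\Bigl(\delta+cNh^p+c\sqrt N\,\eps+2R_0\vartheta\Bigr).
\]
\item[(b)] Under the same conditions, with $\wh R=\max_{k\le n}R_k$,
\[
\|Y_n-A(t_n)\|\le e^{\lambda t_n}\Bigl(\delta+c\,(\sqrt N+\wh R)\Bigl(\sqrt Nh^p+\sum_{k<n}h_k\eps_k\Bigr)+2R_0\vartheta\Bigr).
\]
\item[(c)] Under assumptions 1 to 3 alone, for $r_{\max}=\infty$ and $Lh\le\kappa/\sqrt N$,
\[
\|Y_n-A(t_n)\|\le e^{\lambda t_n}\Bigl(\delta+c\sqrt Nh^p+c\sum_{k<n}h_k\eta_k+2\sqrt N\,n\vartheta\Bigr).
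\]
\end{enumerate}
\end{theorem}

Part (a) contains \eqref{new}. Part (b) allows the normal component to be large during short periods, in which ranks may grow. Part (c) has the form of \eqref{old} and involves $F$ only at the computed approximations.

The proof uses three lemmas. Denote the local errors before and after truncation by
\[
e_k=\|\wh Y_{k+1}-A_k(t_{k+1})\|,\qquad\omega_k=\|Y_{k+1}-A_k(t_{k+1})\|.
\]
For a nonnegative sequence $(x_i)$, extended by zero to $i<0$, let $\langle x\rangle_k$ be the mean of $x_{k-1},\dots,x_{k-p+1}$, with $\langle x\rangle_k=0$ if $p=1$. Note that $\sum_{k<n}\langle x\rangle_k\le\sum_{k<n}x_k$.

\begin{lemma}[Local error]\label{lem:local}
Under assumptions 1 and 2 and for $Lh\le\kappa$,
\[
e_k\le c_0\sqrt Nh^{p+1}+\Lambda h_k\eta_k+\gamma\langle\omega\rangle_k,
\]
where $c_0=(2L+1)M\max\{1,T^{1-p}\}$ and $\gamma=6(p-1)\Lambda\sqrt N\,Lh$.
\end{lemma}

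\begin{proof}
We use $e^{pLh}\le2$ throughout and divide the argument into three parts.
\begin{enumerate}
\item \emph{Reduction to approximation properties of the frame.} With maxima over $t\in[t_k,t_{k+1}]$ and over all nodes, put
\[
\alpha=\max_{t,\tau}\|(I-P_\tau)A_k(t)\|,\qquad\beta=\max_t\|(I-P^k)\dot A_k(t)\|.
\]
Since $P_\tau Y_k=Y_k$, equation \eqref{node} gives
\[
Z_\tau(t)-A_k(t)=-(I-P_\tau)A_k(t)+\int_{t_k}^tP_\tau\bigl(F(Z_\tau)-F(A_k)\bigr)\,ds .
\]
By Gronwall's inequality, $\|Z_\tau(t)-A_k(t)\|\le2\alpha$. Using $Q_\tau P_\tau=Q_\tau$ and $P^kY_k=Y_k$, we also have
\[
\wh Y_{k+1}-A_k(t_{k+1})=\int_{t_k}^{t_{k+1}}\Bigl(\sum_\tau Q_\tau\bigl(F(Z_\tau)-F(A_k)\bigr)-(I-P^k)\dot A_k\Bigr)dt .
\]
The $N$ terms of the sum are orthogonal by Lemma~\ref{lem:frame}(ii). Hence
\begin{equation}\label{ek}
e_k\le h_k\bigl(2\sqrt NL\alpha+\beta\bigr).
\end{equation}

\item \emph{Extrapolation.} Let $q=p$ if $k\ge p-1$, and $q=1$ otherwise. Let $w_0,\dots,w_{q-1}$ be the Lagrange polynomials of the points $t_k,\dots,t_{k-q+1}$. By \eqref{meshprop}, these points are at least $2^{1-p}h_k$ apart, and $|t-t_{k-j}|\le(j+1)h_k$ for $t\in[t_k,t_{k+1}]$. For such $t$ it follows that
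\[
\sum_j|w_j(t)|\le\Lambda,\qquad
\Bigl\|g(t)-\sum_jw_j(t)g(t_{k-j})\Bigr\|\le Mh_k^q\quad\text{for }g=A_k\text{ and }g=\dot A_k,
\]
the second bound being the error estimate of polynomial interpolation. Let
\[
\mu=\max_{0\le j<q}\|A_k(t_{k-j})-Y_{k-j}\| .
\]
Each $Y_{k-j}$ lies in every node space of $\cF_k$. Therefore $\|(I-P_\tau)A_k(t_{k-j})\|\le\mu$. From $\dot A_k=F(A_k)$ we get $\|(I-P^k)\dot A_k(t_{k-j})\|\le\eta_k+L\mu$. Thus
\begin{equation}\label{ab}
\alpha\le Mh_k^q+\Lambda\mu,\qquad\beta\le Mh_k^q+\Lambda(\eta_k+L\mu).
\end{equation}

\item \emph{The past approximations.} The solutions $A_i$ and $A_{i+1}$ have distance $\omega_i$ at time $t_{i+1}$. Following them backward for a time of at most $(p-1)h$ increases this distance at most by the factor $2$. Hence, for $0\le j<q$,
\[
\|A_k(t_{k-j})-Y_{k-j}\|\le\sum_{i=k-j}^{k-1}\|A_{i+1}(t_{k-j})-A_i(t_{k-j})\|\le2(p-1)\langle\omega\rangle_k .
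\]
\end{enumerate}
Inserting \eqref{ab} into \eqref{ek} gives
\[
e_k\le(2\sqrt NL+1)Mh_k^{q+1}+\Lambda h_k\eta_k+3\sqrt N\Lambda Lh\,\mu .
\]
By \eqref{meshprop}, $h_k^{q+1}\le\max\{1,T^{1-p}\}h^{p+1}$ for both choices of $q$. The bound on $\mu$ from part 3 completes the proof.
\end{proof}

The next estimate is known when the projected differential equation has a solution on the whole step \cite{KLW16,KV19}. Small singular values may prevent this, so we adapt the nearest-point argument for flow-invariant sets of Bony \cite{B69} and Brezis \cite{B70}.

\begin{lemma}[Distance to the current rank]\label{lem:dist}
Let assumptions 1 and 4 hold, and let $\|\dot A_k\|\le M$ on $[t_k,t_{k+1}]$. Then
\[
\dist\bigl(A_k(t_{k+1}),\overline{\cM_k}\bigr)\le e^{\lambda h_k}h_k\eps_k .
\]
\end{lemma}

\begin{proof}
We first show that $E_\tau(Y)\subset\overline{\cM_k}$ for $Y\in\cM_k$. Let $Z\in E_\tau(Y)$. By Lemma~\ref{lem:frame}(i), no tensor on the line $Y+s(Z-Y)$ has a rank above the corresponding rank of $Y$. Minors are polynomials in $s$, so the tree ranks agree for all but finitely many $s$. Hence $Z\in\overline{\cM_k}$.

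Let $g(t)=\dist(A_k(t),\overline{\cM_k})$. Fix $t\in(t_k,t_{k+1})$ and a point $X\in\overline{\cM_k}$ nearest to $A_k(t)$. Then $\|X-Y_k\|\le2\|A_k(t)-Y_k\|\le2Mh$. Choose $X_j\in\cM_k$ with $X_j\to X$. After passing to a subsequence, the projections of the frames $\cF(X_j)$ converge to orthogonal projections $P^\infty_\tau$ and $Q^\infty_\tau$, and $Q_\tau^\infty=Q_\tau^\infty P_\tau^\infty$.

The range of $P_\tau^\infty$ is a linear space that contains $X$ and lies in $\overline{\cM_k}$. Since $X$ is a nearest point, $P_\tau^\infty(A_k(t)-X)=0$. The projection $P^\infty=\sum_\tau Q_\tau^\infty=\lim_jP(X_j)$ therefore annihilates $A_k(t)-X$. Assumption 4 at $X_j$ gives $\|(I-P^\infty)F(X)\|\le\eps_k$ in the limit, and so
\[
|\langle A_k(t)-X,F(X)\rangle|\le\eps_k\,g(t).
\]

The function $g$ is Lipschitz continuous, and $g(s)\le\|A_k(s)-X\|$ with equality at $s=t$. If $g$ is differentiable at $t$, we obtain
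\[
g(t)\dot g(t)=\operatorname{Re}\langle A_k(t)-X,F(A_k(t))\rangle\le\lambda g(t)^2+\eps_kg(t).
\]
At a zero of $g$ where $g$ is differentiable, $\dot g=0$. Thus $\dot g\le\lambda g+\eps_k$ almost everywhere. As $g(t_k)=0$, the claim follows.
\end{proof}

The last lemma concerns only the truncation. It holds regardless of how $\wh Y_{k+1}$ was computed.

\begin{lemma}[Sum of the local errors]\label{lem:sum}
Let $Y_{k+1}=\Theta(\wh Y_{k+1})$ for $k<n$. Suppose that numbers $a_k,b_k\ge0$ and $0\le\gamma\le1/(4\sqrt N)$ satisfy
\[
\max\bigl\{e_k,\ \dist(\wh Y_{k+1},\overline{\cM_k})\bigr\}\le b_k\le a_k+\gamma\langle\omega\rangle_k\qquad(k<n).
\]
Then
\[
\sum_{k<n}\omega_k\le2R_0\vartheta+4\min\Bigl\{\sqrt N\,n\max_{k<n}a_k,\ \ (\sqrt N+\wh R)\sum_{k<n}a_k\Bigr\}.
\]
\end{lemma}

\begin{proof}
Write $r_\tau^k=r_\tau(Y_k)$ and $S=\sum_{k<n}\omega_k$.
\begin{enumerate}
\item \emph{One truncation.} Every $X\in\overline{\cM_k}$ has $r_\tau(X)\le r_\tau^k$. By the Eckart--Young theorem, the tails of $\wh Y_{k+1}$ therefore satisfy
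\begin{equation}\label{tail}
\tail_\tau(r_\tau^k)\le b_k\qquad\text{for all }\tau<\bar\tau .
\end{equation}
If $s_\tau\ge r_\tau^k$, then $\tail_\tau(s_\tau)\le b_k$. If $s_\tau<r_\tau^k$, then the cap is inactive because $r_\tau^k\le r_{\max}$, and so $\tail_\tau(s_\tau)\le\vartheta$. Let $\nu_k$ be the number of nodes of the second kind. From \eqref{hsvd} and $e_k\le b_k$ we get
\begin{equation}\label{omega}
\omega_k\le2\sqrt N\max\{b_k,\vartheta\}\qquad\text{and}\qquad\omega_k\le2\sqrt N\,b_k+\nu_k\vartheta .
\end{equation}

\item \emph{Counting changes of rank.} Let $\mathcal I=\{k<n:b_k>\vartheta\}$. For $k\notin\mathcal I$, \eqref{tail} gives $r_\tau^{k+1}\le s_\tau\le r_\tau^k$ at all nodes. Ranks can thus grow only in the steps $k\in\mathcal I$, and their total growth in one such step is at most $\wh R$. Each node counted by $\nu_k$ loses at least one unit of rank in step $k$. Hence $\sum_{k<n}\nu_k\le R_0+|\mathcal I|\wh R$. Summing the second bound in \eqref{omega} and using $2\sqrt N\gamma\le\frac12$, we find
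\[
S\le2\sqrt N\sum_{k<n}a_k+\tfrac12S+\vartheta\sum_{k<n}\nu_k,
\]
and therefore
\begin{equation}\label{S}
S\le4\sqrt N\sum_{k<n}a_k+2R_0\vartheta+2\wh R\,|\mathcal I|\,\vartheta .
\end{equation}

\item \emph{The first bound.} Let $a=\max_{k<n}a_k$. The first bound in \eqref{omega} gives
\begin{equation}\label{brec}
b_k\le a_k+\tfrac12\bigl\langle\max\{b,\vartheta\}\bigr\rangle_k .
\end{equation}
By induction, $b_k\le\max\{2a,\vartheta\}$ for all $k<n$. If $\vartheta\le2a$, then \eqref{omega} yields $\omega_k\le4\sqrt Na$, and so $S\le4\sqrt Nna$. If $\vartheta>2a$, then $\mathcal I$ is empty, and \eqref{S} yields $S\le4\sqrt Nna+2R_0\vartheta$.

\item \emph{The second bound.} Let $x_k=\max\{b_k-\vartheta,0\}$. For $k\in\mathcal I$, \eqref{brec} implies
\[
x_k+\tfrac12\vartheta\le a_k+\tfrac12\langle x\rangle_k .
\]
Since $x_k=0$ for $k\notin\mathcal I$, summation over $\mathcal I$ gives $|\mathcal I|\vartheta\le2\sum_{k<n}a_k$. Inserting this into \eqref{S} completes the proof.\qedhere
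\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The exact flow over a time $t\ge0$ increases distances at most by the factor $e^{\lambda t}$. Lady Windermere's fan, that is, the telescoping sum over $A_{k+1}(t_n)-A_k(t_n)$, gives
\begin{equation}\label{fan}
\|Y_n-A(t_n)\|\le e^{\lambda t_n}\Bigl(\delta+\sum_{k<n}\omega_k\Bigr).
\end{equation}

For (a) and (b), the step size restriction implies $\gamma\le1/(4\sqrt N)$ in Lemma~\ref{lem:local}, and $e^{\lambda h}\le2$. By Lemmas~\ref{lem:local} and~\ref{lem:dist}, the hypotheses of Lemma~\ref{lem:sum} hold with
\[
b_k=e_k+2h_k\eps_k,\qquad a_k=c_0\sqrt Nh^{p+1}+\Lambda h_k\eta_k+2h_k\eps_k .
\]
From \eqref{meshprop} and \eqref{etaeps} we obtain
\begin{align*}
n\max_{k<n}a_k&\le(2p+1)T\bigl(c_0\sqrt Nh^p+(\Lambda+2)\eps\bigr),\\
\sum_{k<n}a_k&\le(2p+1)Tc_0\sqrt Nh^p+(2^p\Lambda+2)\sum_{k<n}h_k\eps_k,
\end{align*}
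where the second line uses $h_k\le2^jh_{k-j}$. Lemma~\ref{lem:sum} and \eqref{fan} now give (a) and (b).

For (c), we have $\gamma\le\frac12$, and $\omega_k\le e_k+\sqrt N\vartheta$ by \eqref{hsvd}. Summing the bound of Lemma~\ref{lem:local} and absorbing $\gamma\sum_k\omega_k$ on the left gives
\[
\sum_{k<n}\omega_k\le2(2p+1)Tc_0\sqrt Nh^p+2\Lambda\sum_{k<n}h_k\eta_k+2\sqrt N\,n\vartheta .
\]
With \eqref{fan}, this is (c).
\end{proof}

The same argument improves the bounds for other integrators.

\begin{corollary}\label{cor}
Let any method with constant step size $h$ compute $\wh Y_{k+1}$ with $e_k\le e$ and then set $Y_{k+1}=\Theta(\wh Y_{k+1})$. Let assumptions 1, 3 and 4 hold with $\eps_k\le\eps$, let $\|\dot A_k\|\le M$ on $[t_k,t_{k+1}]$, and let $e^{\lambda h}\le2$. Then
\[
\|Y_n-A(t_n)\|\le e^{\lambda t_n}\bigl(\delta+4\sqrt N\,n(e+2h\eps)+2R_0\vartheta\bigr).
\]
\end{corollary}

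\begin{proof}
By Lemma~\ref{lem:dist}, Lemma~\ref{lem:sum} applies with $a_k=b_k=e+2h\eps$ and $\gamma=0$. Conclude with \eqref{fan}.
\end{proof}

The matrix integrators of \cite{CKL22,CKL24,K25,HKS26} use this truncation and have $e=O(h^{p+1}+h\eps)$ under the assumptions made there. With assumption 4, their error is thus $O(\delta+h^p+\eps+r_0\vartheta)$ for initial rank $r_0$, with no change to the algorithms.

\begin{remark}
In \cite{CKLS24}, the normal component is bounded near the exact solution. Suppose that it is at most $\eps$ on $\cM_k$ within a distance $\rho$ of $A(t_k)$. The bound (a) for $Y_n$ uses assumption 4 only for $k<n$. By induction on $n$, it therefore holds as long as its right-hand side is at most $\rho-3Mh$.
\end{remark}

\begin{remark}
Part (c) retains the improved dependence on normal components of \cite{K25,KS26}. Generic linear combinations $X$ of the merged approximations all have the same tree rank, typically a larger one than $Y_k$. They satisfy $\cF(X)\subset\cF_k$ and come arbitrarily close to each $Y_{k-j}$. Hence $\eta_k$ is at most any bound on the normal component at this tree rank near the $Y_{k-j}$.
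\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Quantum spin systems}

Let $F(Y)=-\mathrm iHY$ with a Hermitian operator $H\neq0$, and let $\|A(0)\|=1$. Then $L=\|H\|_2$ and $\lambda=0$, so the exponential factor in Theorem~\ref{thm:main} disappears. Assumption 2 holds with $M=2\max\{L,L^{p+1}\}$ while $\|Y_k\|\le2$. By induction, this is the case as long as the error bound is at most $1$.

For a product initial state, as in the spin experiment of \cite{CKLS24}, the normal component need not be small. If $H$ is a TTN operator with ranks at most $D$, one can add the frames $\cF(HY_{k-j})$ in the merging step. The subspaces then have dimension at most $p(D+1)r$, and $\eta_k=0$. Part (c) gives the bound $\delta+c\sqrt Nh^p+2\sqrt Nn\vartheta$ with no assumption on normal components. As for the step-truncation methods of \cite{RDV22}, this estimate does not bound the ranks.

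\subsection{The role of the tolerance}

The factor of $\vartheta$ in part (a) must depend on the initial ranks. Take matrices, $F=0$ and $Y_0=A(0)=\vartheta\bI_r$ with $\vartheta>0$, so that $\delta=\eps=0$ and $R_0=2r$. Every step removes one singular value. After $r$ steps the error is $\sqrt r\,\vartheta$, however small $h$ is. The best factor valid for all problems thus lies between $\sqrt{R_0/2}$ and $2R_0$. We do not determine its exact order.

Without assumption 4, the term $n\vartheta$ in part (c) cannot be replaced by a multiple of $\vartheta$ that is independent of $h$. Take $Y_0=A(0)=\operatorname{diag}(1,0)$, the constant field $F=\operatorname{diag}(0,1)$, frames consisting of the full spaces, and $\vartheta=h<1$. Then $\eta_k=0$ and $\wh Y_{k+1}=\operatorname{diag}(1,h_k)$, which is truncated to $Y_0$. The error equals $t_n$, although $h$ and $\vartheta$ can be arbitrarily small.

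\begin{thebibliography}{99}
\small
\bibitem{BJSV26} M. Bachmayr, T. Jin, P. Sachsenmaier and F. Vismara, \emph{Iterative thresholding low-rank time integration for high-dimensional problems}, arXiv:2608.06905, 2026.
\bibitem{B69} J.-M. Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es}, Ann. Inst. Fourier, 19 (1969).
\bibitem{B70} H. Brezis, \emph{On a characterization of flow-invariant sets}, Comm. Pure Appl. Math., 23 (1970).
\bibitem{CKL22} G. Ceruti, J. Kusch and C. Lubich, \emph{A rank-adaptive robust integrator for dynamical low-rank approximation}, BIT, 62 (2022).
\bibitem{CKL24} G. Ceruti, J. Kusch and C. Lubich, \emph{A parallel rank-adaptive integrator for dynamical low-rank approximation}, SIAM J. Sci. Comput., 46 (2024).
\bibitem{CKLS24} G. Ceruti, J. Kusch, C. Lubich and D. Sulz, \emph{A parallel Basis Update and Galerkin integrator for tree tensor networks}, arXiv:2412.00858, 2024.
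\bibitem{CLS23} G. Ceruti, C. Lubich and D. Sulz, \emph{Rank-adaptive time integration of tree tensor networks}, SIAM J. Numer. Anal., 61 (2023).
\bibitem{CLW21} G. Ceruti, C. Lubich and H. Walach, \emph{Time integration of tree tensor networks}, SIAM J. Numer. Anal., 59 (2021).
\bibitem{DSZ26} M. Dolbeault, P. Sachsenmaier and F. Zoccolan, \emph{Accurate rank-controlled step-truncation methods for matrix differential equations}, arXiv:2611.29710, 2026.
\bibitem{FHN23} A. Falc\'o, W. Hackbusch and A. Nouy, \emph{Geometry of tree-based tensor formats in tensor Banach spaces}, Ann. Mat. Pura Appl., 202 (2023).
\bibitem{G10} L. Grasedyck, \emph{Hierarchical singular value decomposition of tensors}, SIAM J. Matrix Anal. Appl., 31 (2010).
\bibitem{H12} W. Hackbusch, \emph{Tensor Spaces and Numerical Tensor Calculus}, Springer, 2012.
\bibitem{HKS26} C. D. Hauck, J. Kusch and S. Schotth\"ofer, \emph{High-order robust basis-update \& Galerkin integrators for dynamical low-rank approximation}, arXiv:2608.27749, 2026.
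\bibitem{KLW16} E. Kieri, C. Lubich and H. Walach, \emph{Discretized dynamical low-rank approximation in the presence of small singular values}, SIAM J. Numer. Anal., 54 (2016).
\bibitem{KV19} E. Kieri and B. Vandereycken, \emph{Projection methods for dynamical low-rank approximation of high-dimensional problems}, Comput. Methods Appl. Math., 19 (2019).
\bibitem{KL07} O. Koch and C. Lubich, \emph{Dynamical low-rank approximation}, SIAM J. Matrix Anal. Appl., 29 (2007).
\bibitem{K25} J. Kusch, \emph{Second-order robust parallel integrators for dynamical low-rank approximation}, BIT, 65 (2025).
\bibitem{KS26} J. Kusch and D. Sulz, \emph{Robust second-order time integration of tree tensor networks}, arXiv:2610.11747, 2026.
\bibitem{LO14} C. Lubich and I. V. Oseledets, \emph{A projector-splitting integrator for dynamical low-rank approximation}, BIT, 54 (2014).
\bibitem{LOV15} C. Lubich, I. V. Oseledets and B. Vandereycken, \emph{Time integration of tensor trains}, SIAM J. Numer. Anal., 53 (2015).
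\bibitem{NQE25} J. Nakao, J.-M. Qiu and L. Einkemmer, \emph{Reduced augmentation implicit low-rank (RAIL) integrators for advection-diffusion and Fokker--Planck models}, SIAM J. Sci. Comput., 47 (2025).
\bibitem{NR25} F. Nobile and S. Riffaud, \emph{High-order BUG dynamical low-rank integrators based on explicit Runge--Kutta methods}, arXiv:2502.07040, 2025.
\bibitem{RDV22} A. Rodgers, A. Dektor and D. Venturi, \emph{Adaptive integration of nonlinear evolution equations on tensor manifolds}, arXiv:2008.00155, 2020.
\bibitem{UV13} A. Uschmajew and B. Vandereycken, \emph{The geometry of algorithms using hierarchical tensors}, Linear Algebra Appl., 439 (2013).
\bibitem{Z26} S. Zhang, \emph{Robust high-order BUG integrators without basis augmentation}, arXiv:2611.15175, 2026.
\bibitem{ZH26} S. Zhang and J. Hu, \emph{Robust high-order projector-splitting integrators}, arXiv:2608.17157, 2026.
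\end{thebibliography}

\end{document}
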